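# ONE LIKELIHOOD CHARACTERIZES THE LOGARITHMIC POOLS IN CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a group whose members agree on a chain graph and pool their positive conditional densities one chain element at a time, by operators obeying the likelihood principle. Faria and Smith, extending Genest, McConway and Schervish, showed that such an operator is a modified logarithmic pool if it commutes with updating by every likelihood, the element is complete, and its state space has at least four nonnegligible parts. We show that commutation with *one* positive, bounded, structure-preserving likelihood is enough, provided that this likelihood is neither constant nor constant outside a single atom. The proviso cannot be weakened, and we determine all the pools that appear when a nonconstant likelihood violates it. The chain graph is arbitrary, and three-valued variables are covered.

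We then consider decomposable partially complete chain graphs whose elements take at least three values, and one observation satisfying the proviso at every terminal element. Commutation with sequential updating by this observation forces every pool in the graph to be a modified logarithmic pool. If the pools preserve unanimity, commutation with ordinary updating forces a dictator on each connected component having two or more elements.

*Key words and phrases.* External Bayesianity, logarithmic opinion pools, chain graphs, functional equations.

## 1. Introduction

A group that reports a single probability distribution must decide whether to combine its members' opinions before or after new data arrive. Madansky (1964) called the group *externally Bayesian* (EB) when this choice makes no difference.

In the axiomatic approach one asks which pooling formulas have this property. Genest (1984a) obtained the logarithmic opinion pool (LogOp). Genest, McConway and Schervish (1986) obtained the modified LogOp under a locality condition known as the likelihood principle, on spaces divisible into four nonnegligible sets. Genest and Zidek (1986) and Koliander, El-Laham, Djurić and Hlawatsch (2022) survey the subject. Related formulas follow from commutation with conditioning on all events [Russell, Hawthorne and Buchak (2015), Dietrich (2019), Chambers, Masatlioglu and Raymond (2023)], or from axioms requiring each pairwise ratio to be aggregated separately [Feys (2026)].

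There are also impossibility results. External Bayesianity conflicts with marginalization [Genest (1984b)]. Pennock and Wellman (1999) showed that the LogOp preserves undirected Markov structure, but that table-by-table pooling of a Bayesian network cannot be unanimous, nondictatorial and independent of the ordering of the variables.

Faria and Smith (1997) responded to difficulties of this kind by asking for less. Their group agrees on a decomposable partially complete chain graph (PCG), pools each conditional density separately, and is EB only for data that preserve the graph. Their Theorem 4.2 shows that each conditional pool is a modified LogOp, with weights that may depend on the parents. Within each chain element, however, commutation is still required for all likelihoods. The element must also be complete, and two- and three-valued elements are excluded.

Here we remove these restrictions, keeping the likelihood principle and the positivity of the densities. For any element of any chain graph, and any set of positive, bounded, structure-preserving likelihoods containing a nonconstant one, Theorem 4.1 determines the pools that commute with that set. Unless all the likelihoods are constant outside the same atom, only the modified LogOps remain. In particular, one likelihood can do the work of all of them. This strengthens the theorem of Genest, McConway and Schervish even for a single variable. We know of no earlier characterization of pools from one likelihood, or from the likelihood principle and external Bayesianity on three points.

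Section 2 recalls the classical result, and Section 3 describes the densities and likelihoods attached to a chain element. The characterization is in Section 4. Section 5 gives a converse of the sequential theorem of Faria and Smith, and Section 6 discusses the assumptions. The two main proofs are in the Appendices.

## 2. The likelihood principle and the logarithmic pools

Let $(\Omega,\mu)$ be a σ-finite measure space. A *cell* is a measurable set of positive measure, and an *atom* is a cell that cannot be split into two cells. The space is *quaternary* if it can be split into four cells. Functions equal almost everywhere are identified, so "constant" means "constant a.e."

The group has $m\ge2$ members. Let $\Delta$ be a class of positive densities. A *profile* is a vector $f=(f_1,\dots,f_m)\in\Delta^m$, and a *pool* $T$ assigns a positive density to each profile. We do not require $T(f)\in\Delta$. The pool *preserves unanimity* if $T(h,\dots,h)=h$ for all $h\in\Delta$.

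For a positive bounded likelihood $l$, write $l\star h=lh/\int lh\,d\mu$. Suppose this operation preserves $\Delta$. We say that $T$ *commutes with* $l$ if

$$T(l\star f_1,\dots,l\star f_m)=l\star T(f)\quad\text{for every profile } f. \tag{1}$$

The pool obeys the *likelihood principle* if, for some positive $\mu\times$Lebesgue measurable function $P$ on $\Omega\times(0,\infty)^m$,

$$T(f)(x)=\frac{P[x,f_1(x),\dots,f_m(x)]}{\int P(\cdot,f_1,\dots,f_m)\,d\mu}\quad\text{for every profile } f. \tag{2}$$

It is part of this condition that the integrand is measurable and integrable. The pool is a *modified LogOp* if, for some positive measurable $g$ and real weights with $\sum_i w_i=1$,

$$T(f)=\frac{g\prod_i f_i^{w_i}}{\int g\prod_i f_i^{w_i}\,d\mu}\quad\text{for every profile } f. \tag{3}$$

It is a *LogOp* if $g$ is constant.

Theorem 4.4 of Genest, McConway and Schervish (1986) states that (2) implies (3) when $\Omega$ is quaternary, $\Delta$ contains all positive densities and (1) holds for all likelihoods. Theorem 4.2 of Faria and Smith (1997) is the corresponding statement for a complete chain element at a fixed value of its parents.

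## 3. Chain graphs and their admissible likelihoods

Consider a chain graph with chain elements $X_1,\dots,X_n$. These are the connected components of its undirected part, numbered so that arrows point forward. Each variable takes values in a σ-finite space that can be split into two cells. Let $(\Omega_j,\mu_j)$ be the product of these spaces over the variables of $X_j$.

The members' joint densities are positive and obey the chain graph factorization [Frydenberg (1990), Lauritzen (1996)]. At a fixed value of the parents, the conditional density of $X_j$ therefore *factorizes*: it is a product of positive measurable functions, each depending on a complete set of variables of $X_j$. Let $\Delta_j$ be the class of all factorizing densities. Each of them can occur as a member's conditional density.

**DEFINITION 3.1.** A likelihood on $\Omega_j$ is *admissible* if it is positive, bounded and factorizes.

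Updating by an admissible likelihood preserves $\Delta_j$. If $X_j$ is complete, as every element of a PCG is, then $\Delta_j$ contains all positive densities and all positive bounded likelihoods are admissible.

**DEFINITION 3.2.** A likelihood *isolates* an atom $C$ if it is constant outside $C$. A set of likelihoods is *discriminating* if it has a nonconstant member and no atom is isolated by all its members. A likelihood $l$ is discriminating if $\{l\}$ is.

A likelihood taking three different values on three cells is discriminating. So is every nonconstant likelihood on an atomless space. Incomplete elements behave like atomless spaces in this respect.

**PROPOSITION 3.3.** *If $X_j$ is not complete, every nonconstant admissible likelihood is discriminating.*

PROOF. Suppose that $\log l=c+\kappa 1_C$ for an atom $C$, and let $v,v'$ be nonadjacent variables of $X_j$. Up to a null set, $C\subseteq\{x_v\in E,\ x_{v'}\in E'\}$ for some cells $E,E'$ with nonnull complements.

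Take $x\in C$, $\tilde x_v\notin E$ and $\tilde x_{v'}\notin E'$. Form the alternating sum of $\log l$ over the four points obtained from $x$ by replacing neither, one or both of these coordinates. For almost all such choices the sum is $\kappa$. It is also zero, because no factor of $l$ involves both variables. Hence $l$ is constant. ∎

## 4. Characterization of the pools that commute with given likelihoods

Fix an element $X_j$ and a value of its parents. The quantities $P$, $g$, $w_i$ and $\Psi$ below may depend on both.

**THEOREM 4.1.** *Let $T$ be a pool on $\Delta_j^m$ obeying the likelihood principle. Let $\mathcal L$ be a set of admissible likelihoods with at least one nonconstant member.*

(a) *Suppose that $\mathcal L$ is discriminating. Then $T$ commutes with every member of $\mathcal L$ if and only if it is a modified LogOp. In that case $T$ commutes with all admissible likelihoods and $g$ is essentially bounded. The weights are nonnegative if $\Omega_j$ contains infinitely many disjoint cells.*

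(b) *Otherwise $X_j$ is complete, and some atom $C$ is isolated by all members of $\mathcal L$. Put $p_i=\int_C f_i\,d\mu_j$ and $z_i=\log[p_i/(1-p_i)]$. Then $T$ commutes with every member of $\mathcal L$ if and only if, for all profiles,*

$$T(f)(x)\propto\begin{cases} g(x)\prod_i f_i(x)^{w_i}, & x\notin C,\\[2pt] e^{\Psi(z)}\prod_i(1-p_i)^{w_i}, & x\in C.\end{cases} \tag{4}$$

*Here $g$ is positive and measurable, the $w_i$ are real numbers with unrestricted sum, and $\Psi$ is a Lebesgue measurable function satisfying*

$$\Psi(z_1+\kappa,\dots,z_m+\kappa)=\Psi(z)+\kappa \tag{5}$$

*whenever $e^\kappa$ is the ratio of the values taken on and off $C$ by a member of $\mathcal L$.*

The proof is in Appendix A. Part (a) contains both theorems quoted in Section 2. It also covers three-valued variables, while part (b) covers binary ones.

**COROLLARY 4.2.** *A pool on $\Delta_j^m$ that obeys the likelihood principle, preserves unanimity and commutes with one discriminating admissible likelihood is a LogOp.*

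PROOF. By (3), $T(h,\dots,h)\propto gh$. Unanimity makes $g$ constant. ∎

**COROLLARY 4.3.** *Let $\mathcal L$ be a set of admissible likelihoods. The likelihood principle and commutation with $\mathcal L$ force the form* (3) *if and only if $\mathcal L$ is discriminating.*

PROOF. Sufficiency is Theorem 4.1(a). If all members of $\mathcal L$ are constant, a pool that ignores the profile is a counterexample.

In the remaining case use (4), with $g=1$, $w=(1,0,\dots,0)$ and $\Psi(z)=\max_i z_i-\log\mu_j(C)$. This pool obeys (2) and preserves unanimity, and its log odds on $C$ are $\max_i z_i$. But when the members share their conditional density outside $C$, the log odds on $C$ under (3) are an affine function of $z$. So this pool is not of the form (3). ∎

## 5. Sequential and ordinary updating on the whole graph

We now take a decomposable PCG. Thus each element is complete, its parents are whole elements indexed by $\pi(j)\subseteq\{1,\dots,j-1\}$, and any two of its parents are joined by an arrow.

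When $\pi(j)\ne\emptyset$, put $k(j)=\max\pi(j)$. Then $\pi(j)\subseteq\{k(j)\}\cup\pi(k(j))$. The arrows $k(j)\to j$ form a forest, whose trees are the connected components of the graph. The elements *below* $k$ are its strict descendants in this forest. A childless element is called *terminal*.

Member $i$ assesses positive, jointly measurable conditional densities $f_{ij}(x_j\mid x_{\pi(j)})$. At every value of the parents, these are combined by a pool $T_j$ obeying the likelihood principle. We assume that the results $\bar f_j=T_j(f_{1j},\dots,f_{mj})$ are again jointly measurable.

Fix one observation with likelihood $l=\prod_j l_j(x_j,x_{\pi(j)})$, where the factors are positive, bounded and measurable. This is a *cutting* likelihood in the terminology of Faria and Smith. For a system $h=(h_j)$ of conditional densities, define backwards

$$L_k[h]=l_k\prod_{j:\,k(j)=k}M_j[h],\qquad M_j[h]=\int L_j[h]\,h_j\,d\mu_j .$$

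The function $L_k[h]$ is positive and bounded. Its arguments are $(x_k,x_{\pi(k)})$, and it depends on $h$ only below $k$. Multiplying out shows that the posterior of $\prod_j h_j$ has conditional densities $L_j[h]\star h_j$.

In the backward scheme of Faria and Smith, the members update with the group's messages. The pools are *sequentially EB for* $l$ if

$$T_j\big(L_j[\bar f]\star f_{1j},\dots,L_j[\bar f]\star f_{mj}\big)=L_j[\bar f]\star\bar f_j . \tag{6}$$

Under ordinary updating each member uses his or her own messages. The pools are *fully EB for* $l$ if

$$T_j\big(L_j[f_1]\star f_{1j},\dots,L_j[f_m]\star f_{mj}\big)=L_j[\bar f]\star\bar f_j . \tag{7}$$

In both definitions the identity is required for all assessments, all $j$ and every value of the parents.

**THEOREM 5.1.** *In this setting, suppose that every $\Omega_j$ can be split into three cells. Suppose also that $l_j(\cdot,x_{\pi(j)})$ is discriminating for every terminal $j$ and every value of its parents.*

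(a) *The pools are sequentially EB for $l$ if and only if every $T_j$ is a modified LogOp at every value of its parents.*

(b) *If the pools preserve unanimity and are fully EB for $l$, then each connected component with at least two elements has a dictator. That is, the pooled joint density of the component always equals, a.e., that of one fixed member.*

The proof is in Appendix B. For conditional LogOps, the "if" half of (a) is Theorem 5.1 of Faria and Smith (1997). They also remark that their updating is strictly EB only on a completely disconnected graph, and (b) is a precise form of that remark.

As an example, take a Markov chain of three-valued variables. Let one noisy reading of the last variable have three different probabilities under its three values. Sequential commutation with this reading alone gives all $n$ pools the form (3).

## 6. Discussion

Only the set of likelihoods has been reduced. Equation (1) is still required for every profile. For a group that accepts the likelihood principle, there is thus no intermediate position between being EB for one discriminating observation and being EB for all admissible ones.

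The likelihood principle cannot be dropped. On a finite space, the weights of a LogOp could be allowed to vary with $f_1(x)f_2(x')/[f_1(x')f_2(x)]$, for two fixed points $x,x'$. Updating does not change this ratio, so the resulting pool is EB.

For an incomplete element, the proof of Theorem 4.1 uses connectedness only to ensure that there are at least three variables. The theorem therefore also holds for pools of joint densities that factorize over any undirected graph on three or more variables. Hence the restriction to structure-preserving data does not itself allow the weights to vary across the graph. That freedom comes from applying (2) element by element and updating sequentially, as Theorem 5.1 shows.

## APPENDIX A

**Proof of Theorem 4.1.** Lemma A.1 solves the functional equation wherever the normalizing constants can be varied freely. Lemmas A.2 and A.3 produce this freedom, and Lemma A.4 treats three atoms.

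Holding the densities fixed on two sets while varying the normalizing constants is a device of Genest, McConway and Schervish, who vary the likelihood to achieve it. Here the likelihood is fixed. We use the classical fact that a Lebesgue measurable function additive near $0\in\mathbb R^m$ is linear near $0$ [see Aczél (1966)]. The passage from measurability to smoothness in Lemma A.4 follows a standard method [see Járai (2005)].

Drop the index $j$ and write $\Omega=\Omega^1\times\dots\times\Omega^r$. A complete element is regarded as one variable, so that $r=1$. An incomplete element is connected, so that $r\ge3$. In both cases $\Delta$ is closed under multiplication by a positive bounded measurable function of one coordinate, followed by normalization.

Let $T$ commute with a nonconstant admissible likelihood $l$. Put $\lambda=\log l$, $\mathbf 1=(1,\dots,1)$ and

$$H(x,u)=\log P(x,e^{u_1},\dots,e^{u_m}),\qquad F(x)=(\log f_i(x))_i,\qquad \tau(f)=\Big(\log\int lf_i\,d\mu\Big)_i .$$

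By (1) and (2), each profile $f$ has a real number $K(f)$ such that

$$H\big(x,F(x)+\lambda(x)\mathbf 1-\tau(f)\big)-H\big(x,F(x)\big)-\lambda(x)=K(f)\quad\text{a.e.} \tag{8}$$

We seek a vector $w\in\mathbb R^m$ and a measurable function $\gamma$ such that

$$H(x,F(x))=\gamma(x)+w\cdot F(x)\quad\text{a.e., for every profile.} \tag{9}$$

### A.1. Four lemmas

For a profile $f$ and a cell $B$ with nonnull complement, let

$$D=\Big\{a\in\mathbb R^m: e^{a_i}\int_B f_i\,d\mu<1\text{ for all }i\Big\}.$$

Call $B$ *free for* $f$ if each point of $D$ has a neighborhood $U$ with the following property. There are a nonempty open set $V\subseteq\mathbb R^m$ and profiles $f^{a,\tau}$, indexed by $(a,\tau)\in U\times V$, such that

1. $f_i^{a,\tau}=e^{a_i}f_i$ on $B$ for all $i$;
2. $\tau(f^{a,\tau})=\tau$;
3. $K(f^{a,\tau})$ does not depend on $a$.

**LEMMA A.1.** *Suppose that, for every profile $f$, the cell $\Omega'$ is a finite union of cells free for $f$. Then* (9) *holds on $\Omega'$.*

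PROOF. Fix $f$ and a free cell $B$. Put $h_a(x)=H(x,F(x)+a)$ for $x\in B$. Given $a^0\in D$, choose $U$ and $V$ as above, fix $\tau^0\in V$, and write $\bar K(\tau)=K(f^{a,\tau})$.

Apply (8) to the profiles indexed by $(a,\tau^0)$ and $(a+s,\tau^0+s)$. On $B$ the first terms of the two equations coincide. Hence, for $a$ near $a^0$ and $s$ near $0$,

$$h_{a+s}-h_a=A(s):=\bar K(\tau^0)-\bar K(\tau^0+s)\quad\text{a.e. on }B .$$

It follows that $A$ is additive near $0$.

The map $(x,a)\mapsto(x,F(x)+a)$ preserves $\mu\times$Lebesgue measure, so $h_a(x)$ is jointly measurable for the completed measure. By Fubini's theorem $A$ is Lebesgue measurable. Thus $A(s)=w\cdot s$ near $0$, for some vector $w$.

This vector is determined by $a^0$ and is locally constant in $a^0$. Since $D$ is connected and contains $0$, one vector $w$ serves throughout, and $h_a=h_0+w\cdot a$ a.e. on $B$ for each $a\in D$. By Fubini's theorem again, for almost every $x\in B$,

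$$H(x,u)=H(x,F(x))+w\cdot(u-F(x))\quad\text{for almost every }u<F(x), \tag{10}$$

where the inequality is coordinatewise.

So for almost every $x\in\Omega'$, the function $H(x,\cdot)$ agrees a.e. on a lower orthant with an affine function $\gamma(x)+w(x)\cdot u$. Any two lower orthants meet in a third, so this affine function does not depend on $f$. By (10),

$$H(x,F(x))=\gamma(x)+w(x)\cdot F(x)\quad\text{a.e. on }\Omega',\text{ for every profile.}$$

Use this in (8), for both the prior and the posterior profile, to obtain

$$\big(w(x)\cdot\mathbf 1-1\big)\lambda(x)-w(x)\cdot\tau(f)=K(f)\quad\text{a.e. on }\Omega'.$$

The values of $\tau(f)$ include an open set, so there are $m+1$ profiles with affinely independent values. Subtracting their equations shows that $w(x)$ is constant on $\Omega'$. Finally, $\gamma=H(\cdot,F)-w\cdot F$ is measurable. ∎

The next lemma is finite-dimensional. Let $I=I_1\times\dots\times I_r$ be a finite set with every $|I_v|\ge2$, and put $d=\sum_v(|I_v|-1)$. Fix $b\in I$, a positive probability vector $q$ on $I$, and a positive function $\bar l$ on $I$.

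Let $\theta\in(0,\infty)^d$ have coordinates $\theta_{v,e}$, for $e\in I_v\setminus\{b_v\}$. For $c\in I$, put $\theta^c=\prod_{v:\,c_v\ne b_v}\theta_{v,c_v}$. Define

$$Z=\sum_c q(c)\theta^c,\qquad N=\sum_c\bar l(c)q(c)\theta^c,\qquad p_\theta(c)=\frac{q(c)\theta^c}{Z},\qquad t=\frac NZ .$$

**LEMMA A.2.** *Suppose that $d\ge3$ and that $\bar l$ is not constant on $I\setminus\{b\}$. For every $\alpha\in(0,1)$ there are $\theta$ and $b'\in I$ such that $p_\theta(b)=\alpha$ and the differentials of $p_\theta(b)$, $p_\theta(b')$ and $t$ are linearly independent at $\theta$.*

PROOF. The condition $p_\theta(b)=\alpha$ reads $Z=z_0$, where $z_0=q(b)/\alpha>Z(0)$. Along each ray from the origin in the closed orthant, $Z$ increases to infinity with positive derivative. By the implicit function theorem,

$$S=\{\theta\in(0,\infty)^d:Z=z_0\}$$

is a connected smooth hypersurface whose closure meets every such ray.

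Suppose that $dN$ and $dZ$ are dependent everywhere on $S$. Then $N$ has a constant value $n_0$ on $S$. Choose $\beta$ so that

$$R=N-n_0-\beta(Z-z_0)$$

vanishes at the origin. The polynomial $R$ vanishes on the closure of $S$. It is a linear combination of the distinct square-free monomials $\theta^c$, $c\ne b$.

If $R\ne0$, take one of its monomials of least degree. The closure of $S$ contains a point at which exactly the variables of this monomial are positive. All other monomials of $R$ vanish there, so $R$ does not, which is a contradiction. Thus $R=0$. This means that $\bar l(c)=\beta$ for all $c\neq b$, contrary to hypothesis.

Hence $dN$ and $dZ$ are independent at some $\theta\in S$, and so are $dp_\theta(b)$ and $dt$. The ratios $p_\theta(c)/p_\theta(b)$ include nonzero multiples of all the coordinates of $\theta$. The differentials $dp_\theta(c)$ therefore span a space of dimension $d\ge3$, and a suitable $b'$ exists. ∎

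**LEMMA A.3.** *Suppose that $l$ is discriminating, and that either $r\ge3$, or $r=1$ and $\Omega$ is quaternary. Then* (9) *holds on $\Omega$.*

PROOF. Scale $l$ so that $l\le1$, and fix a profile $f$. We partition $\Omega$ into finitely many cells free for $f$, so that Lemma A.1 applies.

Choose a set $E=\{l\le c_0\}$ such that both $E$ and its complement are cells. Split each of the two into two cells, unless it is an atom, and call the resulting pieces $E_s$.

The function $l$ is not constant outside any $E_s$. For an unsplit piece this is the hypothesis. For a split piece it holds because the complement meets both $E$ and $\Omega\setminus E$ in cells. Hence there is $\varepsilon>0$ such that

$$\int_{\Omega\setminus E_s}|l-\beta|\,f_i\,d\mu>3\varepsilon\quad\text{for all }s,\text{ all }i\text{ and all }\beta\in\mathbb R. \tag{11}$$

A *grid* is a partition of $\Omega$ into boxes $B_c$, $c\in I=\prod_v I_v$, obtained from finite partitions of the factors into cells. Let $\xi$ be the function equal to $s$ on $E_s$. Boxes generate the product σ-field. We can therefore find a grid and functions $l'$, $\xi'$, constant on its boxes, with $\xi'$ taking values among those of $\xi$, such that

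$$\int|l-l'|f_i\,d\mu<\varepsilon,\qquad \int_{\{\xi'\ne\xi\}}f_i\,d\mu<\varepsilon\qquad\text{for all }i .$$

By refining the grid we may also assume that every $|I_v|\ge2$ and $d\ge3$. Put

$$q_i(c)=\int_{B_c}f_i\,d\mu,\qquad \bar l_i(c)=\frac1{q_i(c)}\int_{B_c}lf_i\,d\mu .$$

Conditional expectation is an $L^1$ contraction. Regarded as a step function, $\bar l_i$ therefore satisfies $\int|l-\bar l_i|f_i\,d\mu<2\varepsilon$.

Suppose that $\bar l_i$ equals a constant $\beta$ outside one box $B$, and let $s$ be the value of $\xi'$ on $B$. Since $|l-\beta|\le1$, the integral in (11) is at most

$$\int|l-\bar l_i|f_i\,d\mu+\int_{B\setminus E_s}f_i\,d\mu<3\varepsilon,$$

a contradiction. So Lemma A.2 applies to $(q_i,\bar l_i)$ for every $i$ and every $b\in I$.

Fix $b$, and take $a^0$ in the set $D$ attached to $f$ and $B_b$. Given a parameter $\theta_i$ for member $i$, multiply $f_i$ on each box $B_c$ by $p_{\theta_i}(c)/q_i(c)$. The multiplier is a product of step functions of single coordinates, so the new density belongs to $\Delta$. The integral of $l$ against it is $t(\theta_i)$.

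Apply Lemma A.2 with $\alpha=e^{a_i^0}q_i(b)$, and let $b_i'$ be the index it provides. By the submersion theorem there are open intervals $U_i\ni a_i^0$ and $V_i$, and parameters $\theta_i(a_i,\tau_i)$ defined on $U_i\times V_i$, for which

$$p_{\theta_i}(b)=e^{a_i}q_i(b),\qquad t(\theta_i)=e^{\tau_i},\qquad p_{\theta_i}(b_i')\text{ is constant}.$$

The resulting profiles $f^{a,\tau}$ have properties 1 and 2.

If $a_i$ alone is changed, then neither $\tau$ nor the restriction of the profile to $B_{b_i'}$ changes. Equation (8), read on that box, shows that $K$ does not change. This holds for each $i$, which gives property 3 on $\prod_iU_i\times\prod_i V_i$. Thus every box is free. ∎

**LEMMA A.4.** *If $\Omega$ consists of three atoms and $l$ is discriminating, then* (9) *holds on $\Omega$.*

PROOF. Label the atoms $1,2,3$. The values $l_1,l_2,l_3$ of $l$ on them are distinct.

Let $p_x\in(0,1)^m$ list the members' probabilities of atom $x$, and let $p_x^*$ list their posterior probabilities. Write $H_x(p_x)$ for the a.e. value of $H(\cdot,F)$ on that atom. By Fubini's theorem $H_x$ is Lebesgue measurable. Equation (8) becomes

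$$H_x(p_x^*)-H_x(p_x)-\log l_x=K,\qquad x=1,2,3. \tag{12}$$

*Step 1: the functions $H_x$ are smooth.* For $u,s\in(0,1)^m$ put, coordinatewise,

$$p_1=u,\qquad p_2=s(1-u),\qquad p_3=(1-s)(1-u).$$

By (12),

$$H_1(u)=H_1(p_1^*)-H_2(p_2^*)+H_2(p_2)+\log(l_2/l_1). \tag{13}$$

For fixed $u$, each of the maps $s\mapsto p_1^*$, $s\mapsto p_2^*$ and $s\mapsto p_2$ acts coordinatewise with nonvanishing derivatives. For the first map this uses $l_2\ne l_3$.

Let $u$ range over a compact set, and let $s$ range over $J=[1/3,2/3]^m$. The three images lie in a fixed compact set $J'\subset(0,1)^m$, and the Jacobians are bounded away from zero. For large $M$, the subset of $J'$ where $|H_1|+|H_2|>M$ has such small measure that, for every such $u$, its three preimages fail to cover $J$. Taking $s\in J$ outside them in (13) gives

$$|H_1(u)|\le3M+|\log(l_2/l_1)|.$$

By symmetry, every $H_x$ is locally bounded.

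Now integrate (13) against a smooth probability density in $s$ supported in $J$. After a change of variable, each nonconstant term on the right is the integral of a locally bounded function against a kernel that is smooth in $u$. The kernel has compact support, locally uniformly in $u$. Thus $H_1$ is smooth, and by symmetry so are $H_2$ and $H_3$.

*Step 2: the derivatives.* Fix a member $i$ and the assessments of all the others. In this step $p_x$ and $p_x^*$ denote the probabilities of member $i$ alone. Put $t=\sum_x l_xp_x$, so that $p_x^*=l_xp_x/t$.

Let $\alpha_x(p_x)$ be the derivative of $H_x$ with respect to the logarithm of its $i$th argument, evaluated at the prior profile. Let $\beta_x(p_x^*)$ be the same derivative evaluated at the posterior profile.

Multiply $p_y$ by $e^\varepsilon$ and renormalize. The posterior undergoes the same operation. For $x\ne y$, equation (12) gives $dK/d\varepsilon=\alpha_xp_y-\beta_xp_y^*$ at $\varepsilon=0$. Comparing the two choices of $x$, we obtain

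$$t(\alpha_x-\alpha_z)=l_y(\beta_x-\beta_z)\qquad\text{whenever }\{x,y,z\}=\{1,2,3\}. \tag{14}$$

Sum (14) over the three cyclic triples $(x,y,z)$, once after dividing by $l_y$ and once as it stands. The results are

$$\sum_x\big(l_y^{-1}-l_z^{-1}\big)\alpha_x(p_x)=0,\qquad \sum_x(l_y-l_z)\beta_x(p_x^*)=0 .$$

All the coefficients are nonzero, and each of $p$ and $p^*$ ranges over the whole open simplex.

If smooth functions satisfy $\sum_x\phi_x(p_x)=0$ on this simplex, then $\phi_x'(p_x)=\phi_z'(p_z)$ whenever $x\neq z$ and $p_x+p_z<1$. So they are affine. It follows that every $\alpha_x$ and every $\beta_x$ is affine.

Consequently $\alpha_x-\alpha_z=Q(p)$ and $\beta_x-\beta_z=Q'(p)/t$, for linear forms $Q$ and $Q'$. With $\sigma=p_1+p_2+p_3$, equation (14) yields

$$t^2Q=l_y\,\sigma^2Q'$$

on the simplex. Both sides are cubic forms, so this is a polynomial identity. The linear forms $t$ and $\sigma$ are not proportional. Hence $\sigma^2$ divides $Q$, and $Q=0$.

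*Step 3.* Return to vector notation. We have shown that the $i$th logarithmic derivative of $H_x$ at $p_x$ equals that of $H_z$ at $p_z$, whenever $x\ne z$ and $p_x+p_z<\mathbf 1$. Any two values of $p_x$ are compatible with a common small $p_z$. All these derivatives therefore equal one constant $w_i$. This is (9). ∎

### A.2. The proof of Theorem 4.1

*Part* (a). Substitution shows that (3) commutes with all admissible likelihoods. Conversely, let $T$ commute with $\mathcal L$.

We first find a single discriminating likelihood with which $T$ commutes. Suppose that no member of $\mathcal L$ is discriminating. A nonconstant $l\in\mathcal L$ then isolates an atom $C$. Some $l'\in\mathcal L$ does not isolate $C$, so it is nonconstant and isolates a different atom $C'$. The set $\Omega\setminus(C\cup C')$ is nonnull, since otherwise $l'$ would isolate $C$.

At least one of $ll'$ and $l^2l'$ takes three different values on $C$, $C'$ and the remainder, and is therefore discriminating. Applying (1) repeatedly shows that $T$ commutes with it.

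A space of two atoms carries no discriminating likelihood. So Lemma A.3 or Lemma A.4 applies, and (9) holds. Substituting (9) into (8) shows that $(w\cdot\mathbf 1-1)\lambda$ is constant. Since $\lambda$ is not constant, $\sum_i w_i=1$. This proves (3), with $g=e^\gamma$.

Suppose that $g$ is not essentially bounded. For each $k\ge1$ there is then a box $B^k=\prod_vB_v^k$ of finite positive measure with

$$\int_{B^k}g\,d\mu\ge2^{k(r+1)}\mu(B^k).$$

Indeed, an upper bound on the averages of $g$ over all such boxes would extend to all cells. Take positive densities $h_v$ on the factors $(\Omega^v,\mu^v)$, and put

$$h=\prod_v\frac12\Big(h_v+\sum_k2^{-k}\frac{1_{B_v^k}}{\mu^v(B_v^k)}\Big).$$

Then $h\in\Delta$ and $\int gh\,d\mu=\infty$. This contradicts the existence of $T(h,\dots,h)$.

If $\Omega$ contains infinitely many disjoint cells, so does one of its factors. There is then a partition of $\Omega$ into cells $E_1,E_2,\dots$ determined by one coordinate. Suppose that $w_i<0$, and fix $h\in\Delta$. Choose $\varepsilon_k\in(0,1]$ with $\varepsilon_k^{w_i}\int_{E_k}gh\,d\mu\ge1$. Let member $i$ report a density proportional to $h\sum_k\varepsilon_k1_{E_k}$, and let the others report $h$. The integral in (3) diverges. Hence the weights are nonnegative.

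*Part* (b). The element is complete by Proposition 3.3. Normalize $l\in\mathcal L$ to equal $e^\kappa$ on $C$ and $1$ elsewhere, and put $t_i=1+(e^\kappa-1)p_i$.

Updating divides both $1-p_i$ and the restriction of $f_i$ to $\Omega\setminus C$ by $t_i$, and it adds $\kappa$ to $z_i$. A pool of the form (4) therefore commutes with $l$ if and only if (5) holds. It remains to derive (4).

If $\Omega\setminus C$ is an atom, the profile is determined by $z$. Then (4) holds with $w=0$ and $g=1$, where $e^{\Psi(z)}$ is the ratio of the two values of the pooled density.

Otherwise split $\Omega\setminus C$ into two cells $B$ and $B'$, and take $l\in\mathcal L$ with $\kappa\ne0$. We claim that $B$ is free for every profile $f$. Given $a^0\in D$, choose positive numbers $p_i^0$ with

$$e^{a_i^0}\int_Bf_i\,d\mu+p_i^0<1.$$

For $(a,p)$ near $(a^0,p^0)$, multiply $f_i$ by $e^{a_i}$ on $B$, give $C$ probability $p_i$, and rescale on $B'$ to make the total mass one. The map $p\mapsto\tau=(\log t_i)_i$ is a homeomorphism onto an open set. Equation (8), read on $C$, shows that $K$ depends only on $p$, and hence only on $\tau$.

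Thus $B$ is free, and by symmetry so is $B'$. Lemma A.1 gives the first line of (4). The second line defines $\Psi$ from the a.e. value of $P$ on $C$. In both cases $\Psi$ is Lebesgue measurable by Fubini's theorem. ∎

## APPENDIX B

**Proof of Theorem 5.1.**

*Part* (a). Modified LogOps commute with every positive bounded likelihood, so they satisfy (6). For the converse, we prove the following claim by backward induction on $k$.

> There is a finite list $\mathcal S_k$ of unanimous assessments of the elements below $k$ such that, at every value $y$ of the parents of $X_k$, the resulting likelihoods $L_k^\sigma(\cdot,y)$, $\sigma\in\mathcal S_k$, form a discriminating set.

Here $L_k^\sigma$ denotes $L_k[\bar f]$ under the assessment $\sigma$. It does not depend on the assessments at $k$ itself. So (6) says that $T_k$, at the value $y$, commutes with each $L_k^\sigma(\cdot,y)$. By Theorem 4.1(a), the claim for $k$ implies that $T_k$ is a modified LogOp.

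For terminal $k$, the claim is the hypothesis. Otherwise let $j$ be the first child of $k$. Then $k(j)=k$, since any parent of $j$ later than $k$ would be an earlier child of $k$.

Fix a positive density $h$ on $\Omega_j$. Split $\Omega_k$ into three cells $E_1,E_2,E_3$, and put $E_0=\emptyset$. For $\sigma\in\mathcal S_j$ and $e\in\{0,1,2,3\}$, define a unanimous assessment $(\sigma,e)$ as follows.

- Below $j$, use $\sigma$.
- At $j$, report $L_j^\sigma\star h$ when $x_k\in E_e$, and $h$ otherwise.
- Elsewhere below $k$, report fixed conditional densities.

These assessments form $\mathcal S_k$.

Write $L=L_j^\sigma$ and $\bar h=T_j(h,\dots,h)$. By induction $T_j$ is a modified LogOp, so it maps the unanimous report $L\star h$ to $L\star\bar h$. The ratio $L_k^{(\sigma,e)}/L_k^{(\sigma,0)}$ therefore equals $1$ outside $E_e$, and on $E_e$ it equals

$$\rho_\sigma=\frac{\int L^2\bar h\,d\mu_j}{\big(\int L\bar h\,d\mu_j\big)^2}.$$

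This exceeds $1$ exactly when $L(\cdot,x_{\pi(j)})$ is nonconstant.

Fix $y$. Then $x_k$ determines $x_{\pi(j)}$, and by induction every $x_k$ has some $\sigma$ with $\rho_\sigma>1$. Since $\mathcal S_j$ is finite, some $\sigma$ has $\rho_\sigma>1$ on a cell inside $E_1$. The ratio for $(\sigma,1)$ exceeds $1$ on that cell and equals $1$ on $E_2$. It is therefore nonconstant, and it isolates no atom contained in $E_3$.

Permuting the three cells deals with atoms contained in $E_1$ or $E_2$. Every atom lies in one of the three, up to a null set. If all the likelihoods were constant, or isolated a common atom, their ratios would do the same. The claim follows.

*Part* (b). When the members agree below $k$, preservation of unanimity gives $L_k[f_i]=L_k[\bar f]$ for all $i$. For such assessments (7) coincides with (6), and part (a) used no others. Hence the lists $\mathcal S_j$ exist and every $T_j$ is a LogOp.

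Let $j$ be any element with parents, put $k=k(j)$, and fix $y=x_{\pi(k)}$. Let $w'$ be the weight vector of $T_k$ at $y$. Let $w$ be that of $T_j$, regarded as a function of $x_k$.

Take $\sigma\in\mathcal S_j$, $e\in\{1,2,3\}$ and $s\in(0,\infty)^m$, and write $L=L_j^\sigma$. Use $\sigma$ below $j$. At $j$, let member $i$ report $L^{s_i}\star h$ when $x_k\in E_e$, and $h$ otherwise. Let the members agree everywhere else. For each $x_k$ define

$$\psi(u)=\log\int L^{u+1}h\,d\mu_j-\log\int L^uh\,d\mu_j .$$

On $E_e$ we have $\log M_j[f_i]=\psi(s_i)$ and $\log M_j[\bar f]=\psi(w\cdot s)$. Outside $E_e$ all these quantities equal $\psi(0)$.

Since $T_k$ is a LogOp, equation (7) at $k$ requires

$$\sum_iw_i'\log M_j[f_i]-\log M_j[\bar f]$$

to be constant in $x_k$. It vanishes outside $E_e$, so it vanishes a.e. Letting $e$ vary, we find that for almost every $x_k$,

$$\sum_iw_i'\,\psi(s_i)=\psi(w\cdot s) \tag{15}$$

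simultaneously for all $\sigma\in\mathcal S_j$ and all positive rational $s$. By continuity, (15) extends to all positive $s$ with $w\cdot s>0$.

At such an $x_k$, choose $\sigma$ for which $L$ is nonconstant. On $(0,\infty)$ the function $u\mapsto\log\int L^uh\,d\mu_j$ is smooth, with positive second derivative. Thus $\psi'>0$. Moreover $\psi\le\log\sup L$. Differentiating (15) gives

$$w_i'\,\psi'(s_i)=w_i\,\psi'(w\cdot s).$$

Taking $s=\mathbf 1$ shows that $w'=w$.

If two weights $w_i$ and $w_{i'}$ were nonzero, then $\psi'(s_i)=\psi'(s_{i'})$ near every point of the positive diagonal. The derivative $\psi'$ would be a positive constant, contradicting the upper bound on $\psi$. Hence $w=w'$ is a coordinate vector for almost every $x_k$.

Now take a component with at least two elements. Its root has a single weight vector, which by the above puts all weight on one member $i$. The weights of each $T_j$ are measurable in the parent values, since they can be read from the pooled density when one member's report is rescaled on a cell. Induction down the tree, with Fubini's theorem, shows that every $T_j$ in the component puts all weight on member $i$ at almost every value of its parents. Member $i$ is the dictator. ∎
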